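# The Easiest Improvement: Hindsight Information and Staged Certification from History-Dependent Logs

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy that beats the deployed one may need exponentially many logged episodes to certify. We ask which improvement is easiest to certify, and whether deploying an easy improvement first shortens the way to a hard one. For binary rewards and a known history-dependent logger, the largest certification exponent over all targets is the *hindsight information* $I=\sum_t I(a_t;R\mid h_t)$. No sound procedure makes any replacement in fewer than $\log(1/\delta)/I$ expected episodes. A certifier that predicts the logged actions from the reward attains this bound to first order.

The same number governs every other target. If a target improves by at least $\gamma$, then $k\ge2$ successive replacements, each a certified improvement, reach it in

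$$O\Bigl(\Bigl(\frac{\log(1/I)}{I}+\frac1\gamma\Bigr)\gamma^{-\theta_k}\log\frac1\delta\Bigr),\qquad \theta_k=\frac1{1-2^{1-k}},$$

episodes, plus a learning cost that does not depend on $\delta$. Neither the horizon nor the coverage of the target appears in this rate. We show that it is optimal in the worst case for every $k$, including the logarithm. With a single replacement, no bound in terms of $I$ and $\gamma$ exists.

**Keywords:** safe policy improvement, sequential testing, e-values, success conditioning, directed information, staged deployment

## 1 Introduction

Consider an operator who runs a policy $\mu$ and may replace it only with a policy that is certifiably better. A candidate $\pi$ is available, and so is a stream of episodes logged by $\mu$. Wang (2026) determined how long the operator must wait. At error level $\delta$, the answer to first order is $\log(1/\delta)/K^\star$ episodes, where the *certification exponent* $K^\star$ is the divergence from the logged law to the nearest law under which $\pi$ does not improve. When $\mu$ seldom produces the action sequences of $\pi$, this exponent is exponentially small in the horizon. No estimator avoids this curse of memory.

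That analysis fixes the target and allows one replacement. The operator, however, could certify some other policy first. That policy would then become the logger, and its logs might cover $\pi$ better. This suggests a question: *which improvement is easiest to certify, and how much of the curse of memory remains if improvements may be certified one after another?*

Our approach starts from the fact that a nonnegative fair bet on the logged actions is the importance weight of a policy. A certificate is therefore a pair of policies, one that predicts the actions of successful episodes and one that predicts the actions of failures. The best pair gives the largest exponent in closed form. A bounded version of the same pair gives a policy with a small certified gain. Part of this gain can be spent on running $\pi$ in a fraction of the episodes, and that fraction does not depend on how rarely $\mu$ acts like $\pi$.

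Informally, the cost of reaching any substantially better policy is within a logarithmic factor of the cost of detecting that $\mu$ is not optimal.

**Contributions.**

1. We prove that $\max_\pi K^\star(P;\pi)=I(P)$, and give the maximizing policy and the least-favourable environment explicitly (Theorem 4.1).
2. We give a certifier that chooses its own target and attains this exponent, with no union bound over policies (Theorem 5.1).
3. We show that two certificates reach any better target, at a cost controlled by $I(P)$ and the target's advantage alone (Theorem 6.2).
4. We determine, up to universal constants, the worst-case cost of reaching a target with $k$ replacements, for every $k\ge2$ and for unlimited replacements (Theorems 6.3 and 6.4). Both bounds are non-asymptotic.

Section 2 reviews related work and Section 3 fixes the setting. Sections 4 and 5 treat the easiest improvement, and Section 6 treats staged certification. The longer proofs are in the appendix.

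## 2 Related work

**Certification from logs.** High-confidence policy improvement goes back to Thomas et al. (2015), who also apply it repeatedly. We use the model, the lower bound and the duality of Wang (2026). That paper treats a fixed target, and a finite pool of targets by a union bound. Its exponential lower bounds, like the evaluation bound of Jajoo (2026), concern a logger that never changes.

**Information and betting.** That side information is worth a mutual information to a gambler is due to Kelly (1956). Permuter et al. (2011) give the causal version in terms of directed information. Grünwald et al. (2024) show that the growth-optimal e-variable for model-X conditional independence has rate $I(X;Y\mid Z)$. This is the one-step case of the projection in Theorem 4.1. We extend it to sequential decisions and show that it is the exponent of a specific deployable policy.

**Success conditioning.** Action probabilities conditioned on the return are used for credit assignment by Harutyunyan et al. (2019), and Arumugam et al. (2021) study the associated information measures. Russo (2026) proves that imitating successful episodes solves a $\chi^2$ trust-region problem. Theorem 4.1 gives such policies a statistical optimality property.

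**Safe exploration and batching.** Mixture updates are due to Kakade and Langford (2002). Conservative bandits (Wu et al., 2016) pay for exploration from a permitted shortfall against a baseline, whereas we permit none. Paying for exploration with a known gain is the idea behind hidden exploration (Mansour et al., 2020), where the gain comes from a Bayesian prior. Here a gain of guaranteed size must be extracted from the log and certified against all environments. Our schedule of stages follows the minimax grid for batched bandits (Perchet et al., 2016).

## 3 Setting

**Logged trees.** An episode $\tau=(o_1,a_1,\dots,o_T,a_T,R)$ is a leaf of a finite tree, and $h_t=(o_1,a_1,\dots,o_t)$. An environment $e$ assigns an arbitrary outcome distribution to each environment node. A policy assigns an action distribution to each action node. The initial policy $\mu$ is known and gives every action positive probability.

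**Assumption 3.1 (Binary reward).** The last outcome is the reward $R\in\{0,1\}$, and the tree contains both values after every last action.

The true environment $e_0$ may give some leaves probability zero. Remark 4.3 treats other bounded rewards.

Let $P_e^\nu$ be the law of an episode under policy $\nu$. Write $P_e=P_e^\mu$ and $P=P_{e_0}$, and let $\mathbb E_e$ denote expectation under $P_e$. The logged laws $P_e$ form a convex polytope (Wang, 2026, Lemma 3.1). The *weight* $W^\nu(h)$ is the product of the ratios $\nu/\mu$ along the path to $h$. Then

$$P_e^\nu=W^\nu P_e,\qquad V_e(\nu)=\mathbb E_e[W^\nu R],\qquad \Delta_e(\nu)=V_e(\nu)-V_e(\mu).$$

We drop the subscript when $e=e_0$, and write $L=\log(1/\delta)$.

A *fair wealth* is a real function $w$ on the nodes with

$$w(\mathrm{root})=1,\qquad w(ho)=w(h),\qquad \sum_a\mu(a\mid h)\,w(ha)=w(h).$$

The second condition applies at environment nodes and the third at action nodes. Every fair wealth has $\mathbb E_e w=1$. The next lemma is the sequence-form description of policies (von Stengel, 1996).

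**Lemma 3.2 (Fair bets are policies).** A fair wealth is the weight of a policy if and only if it is nonnegative on the leaves.

*Proof.* Weights are nonnegative fair wealths. Conversely, nonnegativity passes from the leaves to all nodes by backward induction. Take $\nu(a\mid h)=\mu(a\mid h)w(ha)/w(h)$, with any choice where $w(h)=0$. ∎

Mixtures of policies always mean mixtures of weights, so that one component is drawn per episode. Values are affine in such mixtures.

**Certification exponents.** For a target $\pi$, let

$$K^\star(P;\pi)=\inf\{\mathrm{KL}(P\|P_e):\Delta_e(\pi)\le0\}.$$

We use two results of Wang (2026, Theorems 4.1 and 4.3). Both hold for general bounded rewards.

* **(W1)** If $N$ is a possibly randomized stopping time for i.i.d. episodes and $\mathbb E_PN<\infty$, then $q(N<\infty)\ge\exp(-\mathbb E_P[N]\,\mathrm{KL}(P\|q))$ for every law $q$.
* **(W2)** $K^\star(P;\pi)$ is the supremum of $\mathbb E_P\log Y$ over all $Y=w+\lambda(W^\pi-1)R$ that are nonnegative on every leaf, with $\lambda\ge0$ and $w$ a fair wealth. The supremum is attained when it is finite.

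**Definition 3.3 (Sound rollout).** A *rollout* starts with incumbent $\mu$, and each episode is generated by the current incumbent. Between episodes it may make finitely many replacements of the incumbent, using all past data and independent randomness. It is *$\delta$-sound* if, in every environment, with probability at least $1-\delta$ every replacement strictly increases the value.

A certifier for a fixed target is a rollout whose only possible replacement is $\pi$.

## 4 The easiest improvement

A pair of policies $c=(\nu^0,\nu^1)$ defines the bet

$$Y_c=(1-R)W^{\nu^0}+RW^{\nu^1},\qquad\text{with}\qquad \mathbb E_eY_c=1+V_e(\nu^1)-V_e(\nu^0).\tag{1}$$

The *hindsight pair* $c^\circ=(\pi^0,\pi^1)$ is given by $\pi^r(a\mid h)=P(a\mid h,R=r)$, with $\pi^r=\mu$ where the conditioning event is null. Write $Y^\circ=Y_{c^\circ}$. The *hindsight information* is the sum of conditional mutual informations

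$$I(P)=\sum_{t=1}^T I(a_t;R\mid h_t)=\mathbb E_P\log Y^\circ.$$

By the chain rule it is at most the entropy of $R$, so $I(P)\le\log2$.

**Theorem 4.1 (The largest exponent).**

(i) $\max_\pi K^\star(P;\pi)=I(P)$. The maximum is attained by the policy $\pi^\circ$ with weight

$$W^{\pi^\circ}=1+\eta\,(W^{\pi^1}-W^{\pi^0}),\tag{2}$$

for any $\eta>0$ that makes this nonnegative.

(ii) Let $N$ be the number of episodes before the first replacement of a $\delta$-sound rollout. Then $\mathbb E_PN\ge L/I(P)$. If $P(N\le n)\ge1/2$, then $nI(P)\ge L/2-\log2$.

(iii) If $P$ has full support and $I(P)>0$, every maximizer has the form (2).

*Proof.* For $r\in\{0,1\}$, let $e^r$ be the environment that always pays $r$. It draws each earlier outcome from its conditional law under $P$ given the history and $R=r$, with any choice on null events. Put

$$q^\circ=P(R=0)\,P_{e^0}+P(R=1)\,P_{e^1}.$$

By convexity, $q^\circ$ is the logged law of some environment $e^\circ$. Every policy $\nu$ has the same value there, since $\mathbb E_{q^\circ}[W^\nu R]=P(R=1)$. The chain-rule factorizations of $P(\cdot\mid R=r)$ and $P_{e^r}$ differ only in their action factors. Hence

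$$P=Y^\circ q^\circ\ \text{ on every leaf},\qquad \mathrm{KL}(P\|q^\circ)=I(P).\tag{3}$$

(i) The environment $e^\circ$ is null for every target, so $K^\star(P;\pi)\le I(P)$. By Lemma 3.2, (2) defines a policy, and (1) gives $\Delta_e(\pi^\circ)=\eta(\mathbb E_eY^\circ-1)$. If this is at most zero, Jensen's inequality gives

$$\mathrm{KL}(P\|P_e)\ge\mathbb E_P\log Y^\circ-\log\mathbb E_eY^\circ\ge I(P).$$

(ii) In $e^\circ$ every replacement is an error, so $q^\circ(N<\infty)\le\delta$. The first claim follows from (W1) and (3). The second is the data-processing inequality for the event $\{N\le n\}$.

(iii) Let $\pi$ be a maximizer and let $Y=w+\lambda(W^\pi-1)R$ be optimal in (W2). Then $\mathbb E_P\log(Y/Y^\circ)=0$ and $\mathbb E_P[Y/Y^\circ]=\mathbb E_{q^\circ}Y=1$. Strict concavity forces $Y=Y^\circ$. Subtracting the values at the two leaves below a last action gives $\lambda(W^\pi-1)=W^{\pi^1}-W^{\pi^0}$. If $\lambda=0$, then $\mathbb E_PY^\circ=1$, which contradicts $I(P)>0$. ∎

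**Remark 4.2 (Success conditioning).** Suppose the only outcome that branches before the reward is a prompt $o_1$. Let $v(o_1,a)$ be the success probability of the action sequence $a$, and let $v(o_1)\in(0,1)$ be its mean under $\mu$. For prompts of positive probability, Bayes' rule gives

$$W^{\pi^1}-W^{\pi^0}=\frac{v(o_1,a)-v(o_1)}{v(o_1)\,(1-v(o_1))}.$$

The easiest improvement thus reweights each response by its advantage divided by the reward variance at that prompt. With a single prompt, $\eta=1-v(o_1)$ gives $\pi^\circ=\pi^1$. In that case imitating the successful episodes is exactly optimal.

**Remark 4.3 (Other rewards).** Suppose the terminal reward lies in $[0,1]$, with both endpoints possible after every last action. A bet in (W2) is then nonnegative exactly when $w$ and $w+\lambda(W^\pi-1)$ are policy weights. Every pair of policies arises in this way, as in (2). Therefore $\sup_\pi K^\star(P;\pi)=\max_c\mathbb E_P\log Y_c$.

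For any total reward in $[0,1]$, one can also replace the last outcome by a Bernoulli$(R)$ draw. This preserves all values, so the procedures below apply with $I$ computed for the rounded reward.

## 5 Achieving the exponent

The policy $\pi^\circ$ depends on $P$ and must be learned. The following certifier learns it and tests it on the same episodes, in the manner of an online-to-batch conversion.

**Algorithm 1 (Hindsight certifier).**

1. Before episode $i$, choose a pair $c_i=(\nu_i^0,\nu_i^1)$ from the past data.
2. Observe $\tau_i$ and set $M_i=M_{i-1}Y_{c_i}(\tau_i)$, with $M_0=1$.
3. At the first $N$ with $M_N\ge1/\delta$, deploy the policy $\hat\pi$ with weight $1+\eta\sum_{i\le N}(W^{\nu_i^1}-W^{\nu_i^0})$, where $\eta>0$ is small enough to make this nonnegative.

Here $\log M_n$ is the code length saved on the logged actions by knowing the rewards.

**Theorem 5.1 (Certification by prediction).**

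(i) Algorithm 1 is $\delta$-sound for every rule that chooses the pairs.

(ii) Let $I(P)>0$. Suppose that $\log M_n\ge\sum_{i\le n}\log Y^\circ(\tau_i)-\mathrm{reg}(n)$ for all $n$, where $\mathrm{reg}$ is concave, nondecreasing and $o(n)$. Then $\bar N=\mathbb E_PN$ is finite and

$$I(P)\,\bar N\le L+\mathrm{reg}(\bar N)+\log(2\bar N).$$

In particular, $\bar N=(1+o(1))L/I(P)$ as $\delta\to0$.

*Proof.* (i) Let $D_i=V_e(\nu_i^1)-V_e(\nu_i^0)$. By (1) and $1+D\le e^D$, the process $M_n\exp(-\sum_{i\le n}D_i)$ is a nonnegative supermartingale. Since $\Delta_e(\hat\pi)=\eta\sum_{i\le N}D_i$, an error forces this process to reach $1/\delta$. Apply Ville's inequality.

(ii) Let $N'=\min(N,n)$. Since $M_{N'-1}<1/\delta$,

$$\sum_{i\le N'}\log Y^\circ(\tau_i)\le L+\mathrm{reg}(N')+\log\sum_{i\le N'}Y^\circ(\tau_i).$$

By (1), $\mathbb E_PY^\circ\le2$. Wald's identity and Jensen's inequality give the stated inequality for $\mathbb E_PN'$. It bounds $\mathbb E_PN'$ uniformly in $n$, and we let $n\to\infty$. Theorem 4.1(ii) gives the matching lower bound. ∎

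Laplace's add-one rule, run separately for each action node and reward value, satisfies the hypothesis for every $P$. Its regret is at most $2\sum_h(|A(h)|-1)\log(n+1)$, where $A(h)$ is the action set at $h$.

## 6 Certification in stages

### 6.1 A stepping stone

The gain of $\pi^\circ$ can be negligible, because a large weight $W^{\pi^0}$ forces $\eta$ to be small. We therefore bound the weights first. For a policy $\nu$, define a policy that steers away from it:

$$\nu^\perp(a\mid h)\ \propto\ \frac{\mu(a\mid h)}{1+W^\nu(ha)}.$$

For a pair $c=(\nu^0,\nu^1)$, let $U^r$ be the weight of $(\nu^r)^\perp$. Define a bounded bet, a *stepping stone* $\sigma_c$ and a *score* by

$$\tilde Y_c=2-(1-R)U^0-RU^1,\qquad W^{\sigma_c}=1+\tfrac12(U^0-U^1),\qquad s(c)=1-\mathbb E_P\bigl[\tilde Y_c^{-1/2}\bigr].$$

The bet and the policy can be computed along a single episode, without enumerating the tree.

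**Lemma 6.1 (Stepping stone).**

(i) For every pair $c$, $\sigma_c$ is a policy, $0\le\tilde Y_c\le2$, and $\mathbb E_e\tilde Y_c=1+2\Delta_e(\sigma_c)$ for every $e$.

(ii) If $I=I(P)>0$, then $s(c^\circ)\ge2^{-10}\,I/\log(1/I)$.

*Proof sketch.* Induction along the path gives $\tilde Y_c\ge2Y_c/(1+Y_c)$. The score of $c^\circ$ is then at least a constant times the squared Hellinger distance from $P$ to $q^\circ$. This is within a logarithmic factor of $I$ because $\mathbb E_PY^\circ\le2$. The full proof is in Appendix B.

### 6.2 Two certificates suffice

Write $K^\star(\nu\to\nu')=\inf\{\mathrm{KL}(P^\nu_{e_0}\|P^\nu_e):V_e(\nu')\le V_e(\nu)\}$ for the exponent with logger $\nu$ and target $\nu'$. If some policy improves on $\mu$, then $P\ne q^\circ$, and so $I(P)>0$.

**Theorem 6.2 (Two certificates).** Let $\Delta=\Delta(\pi)>0$ and $s=s(c^\circ)$. There is a policy $\nu$ with $W^\nu\ge1/2$ such that

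$$\frac1{K^\star(\mu\to\nu)}+\frac1{K^\star(\nu\to\pi)}\le130\Bigl(\frac1s+\frac1\Delta\Bigr)\frac1{\Delta^2}.$$

*Proof.* Write $\tilde Y=\tilde Y_{c^\circ}$ and $\sigma^\circ=\sigma_{c^\circ}$. Jensen's inequality and $\log y\ge2(1-y^{-1/2})$ give

$$2\Delta_e(\sigma^\circ)\ge\log\mathbb E_e\tilde Y\ge\mathbb E_P\log\tilde Y-\mathrm{KL}(P\|P_e)\ge2s-\mathrm{KL}(P\|P_e).\tag{4}$$

In particular $\Delta(\sigma^\circ)>0$. Let $g=\min(s,\Delta)/2$ and $\beta=\min\{1,\Delta/\Delta(\sigma^\circ)\}$, and put

$$\sigma=(1-\beta)\mu+\beta\sigma^\circ,\qquad \nu=\bigl(\tfrac34-\tfrac g8\bigr)\mu+\tfrac14\sigma+\tfrac g8\pi.$$

*First certificate.* Suppose $\mathrm{KL}(P\|P_e)\le\min(s,\Delta^2/2)$. If $\beta=1$, then (4) gives $\Delta_e(\sigma)\ge s/2\ge g$. If $\beta<1$, Pinsker's inequality applied to $\tilde Y/2\in[0,1]$ gives

$$\Delta_e(\sigma^\circ)\ge\Delta(\sigma^\circ)-\Delta/2\ge\Delta(\sigma^\circ)/2,$$

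so $\Delta_e(\sigma)\ge\Delta/2\ge g$. In both cases $\Delta_e(\nu)\ge g/4-g/8>0$. Hence $K^\star(\mu\to\nu)\ge\min(s,\Delta^2/2)\ge g\Delta^2$.

*Second certificate.* Since $\Delta(\sigma)\le\Delta$, we have $V(\pi)-V(\nu)\ge\Delta/2$. A null environment must therefore move one of these two values by at least $\Delta/4$. By Pinsker's inequality, its divergence under $\nu$ or under $\pi$ is at least $\Delta^2/8$. By the chain rule, the divergence is linear in the logger's weights with nonnegative coefficients. The divergence under $\nu$ is thus at least $g/8$ times that under $\pi$. Hence $K^\star(\nu\to\pi)\ge g\Delta^2/64$.

The two costs sum to at most $65/(g\Delta^2)$, which gives the claim. ∎

### 6.3 The cost of $k$ replacements

The policy $\nu$ above insures against the worst possible value of $\pi$. Its log limits how bad $\pi$ can be, so a further replacement can afford to run $\pi$ more often. Set

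$$\theta_k=\frac1{1-2^{1-k}},\qquad\theta_\infty=1,\qquad \Gamma_k(\iota,\gamma)=\Bigl(\frac{\log(1/\iota)}{\iota}+\frac1\gamma\Bigr)\gamma^{-\theta_k}.$$

Thus $\theta_2=2$, $\theta_3=4/3$ and $\theta_4=8/7$.

**Algorithm 2 (Staged rollout).** The inputs are a target $\pi$, a level $\delta\le1/2$, a margin $\gamma\in(0,1]$, an integer $k\ge2$ and a finite set $\mathcal C$ of pairs. Put

$$\ell=\log(4|\mathcal C|/\delta),\qquad \omega_i=2^{i-k-2},\qquad \rho_i=4^{k-1-i}\gamma^{\theta_k(1-2^{-i})}.$$

1. *Find a stepping stone.* Run $\mu$ until the first $N$ at which some $c\in\mathcal C$ has $\sum_{j\le N}\log\tilde Y_c(\tau_j)\ge2\ell$. Fix such a $c$, and set $g=\min\{\ell/(2N),\gamma/4\}$.
2. *Keep it below the target.* Run $\mu$ for $n_0=\lceil8\gamma^{-2}\log(8/\delta)\rceil$ more episodes, and let $\hat d$ be the mean of $(\tilde Y_c-1)/2$ over them. Set $\beta=1$ if $\hat d\le\gamma/2$, and $\beta=\gamma/(2\hat d)$ otherwise. Let $\sigma=(1-\beta)\mu+\beta\sigma_c$.
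3. *Ramp up.* For $i=1,\dots,k-1$:
   * With $\alpha_i=\omega_1+\dots+\omega_i$ and $\epsilon_i=\omega_ig/\rho_{i-1}$, deploy $\nu_i=(1-\alpha_i-\epsilon_i)\mu+\alpha_i\sigma+\epsilon_i\pi$.
   * If $\rho_i\le1$, run $\nu_i$ for $n_i=\lceil32\log(2/(\omega_i\delta))/(\epsilon_i\rho_i^2)\rceil$ episodes. Let $\hat\Delta_i$ be the mean of $(W^\pi-1)(R-\frac12)/W^{\nu_i}$ over them. If $\hat\Delta_i<\gamma-\rho_i/4$, make no further replacement.
4. Deploy $\pi$.

**Theorem 6.3 (Staged certification).** There is a universal constant $C$ such that the following hold.

(i) Algorithm 2 makes at most $k$ replacements and is $\delta$-sound, for all inputs.

(ii) Suppose $\Delta(\pi)\ge\gamma$ and $s=\max_{c\in\mathcal C}s(c)>0$. With probability at least $1-\delta$, the algorithm deploys $\pi$ within

$$C\Bigl(\frac1s+\frac1\gamma\Bigr)\gamma^{-\theta_k}L+\frac{3\log|\mathcal C|}{s}$$

episodes.

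(iii) If $c^\circ\in\mathcal C$, the first term is at most $2^{10}C\,\Gamma_k(I(P),\gamma)L$. Moreover, for each tree, logger and $\iota\in(0,\log2]$, a single finite set $\mathcal C$ makes it at most $2^{11}C\,\Gamma_k(\iota,\gamma)L$ for every $P$ with $I(P)\ge\iota$.

*Proof sketch.* Stage $i$ adds a certified gain $\omega_ig$, which covers the largest loss $\epsilon_i\rho_{i-1}$ that is still plausible. The radii $\rho_i$ are chosen so that the stage lengths are summable uniformly in $k$. The full proof is in Appendix C.

The next bound applies even to rollouts designed with full knowledge of the true environment.

**Theorem 6.4 (Lower bound).** Let $\iota\in(0,1/4]$ and $\gamma\in(0,1/16]$. There are instances with $I(P)\ge\iota$, $\Delta(\pi)\ge\gamma$ and arbitrarily small $K^\star(P;\pi)$ on which the following hold for every $\delta$.

(i) For every $k\ge2$, a $\delta$-sound rollout with at most $k$ replacements deploys $\pi$ within $2^{-15}\Gamma_k(\iota,\gamma)L$ episodes with probability at most $(k+1)\delta^{1/4}$.

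(ii) A $\delta$-sound rollout with any number of replacements deploys $\pi$ within $2^{-15}\Gamma_\infty(\iota,\gamma)L$ episodes with probability at most $2\delta^{1/4}$.

*Proof sketch.* One context contains a rare failing action. It supplies information $\iota$ but a gain of only about $\iota/\log(1/\iota)$. A second context hides the target. Each incumbent can run the target only as often as this gain insures, which limits the evidence available for the next replacement. The full proof is in Appendix D.

Once $\delta\le(2k+2)^{-4}$, the worst-case cost of $k$ replacements is therefore $\Theta(\Gamma_kL)$, apart from the learning term. Also $\gamma^{-\theta_k}\le e/\gamma$ as soon as $2^{k-1}-1\ge\log(1/\gamma)$. Hence about $\log\log(1/\gamma)$ replacements achieve the rate of an unlimited number.

### 6.4 What remains of the curse of memory

For a fixed margin, Theorems 4.1 and 6.3 apply to every instance. They place the coefficient of $L$ between constant multiples of $1/I$ and $\log(1/I)/I$. This separates two reasons why a target can be hard.

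*Poor coverage alone.* The memory task of Wang (2026) has $d$ distractor steps, at which $\mu$ plays uniformly on two actions and $\pi$ plays a fixed action. One certificate needs $\Omega(2^dL)$ episodes, by Corollary 6.3 of that paper. The distractors affect nothing that follows, so neither $I(P)$ nor $\Delta(\pi)$ depends on $d$. By Theorem 6.2, two certificates have total cost bounded uniformly in $d$.

Wang also removes the dependence on $d$, by assuming that the distractors are irrelevant, and shows that this sacrifices soundness when the assumption is false. In Algorithm 2 such a belief enters only through $\mathcal C$, so it affects speed and never soundness.

*No signal.* Suppose instead that the reward is a fair coin outside an event $A$ determined before the reward. Making it a fair coin everywhere costs at most $P(A)\log2$ and is null for every target. Hence $I(P)\le P(A)\log2$. Every sound rollout then waits at least $L/(P(A)\log2)$ expected episodes before its first replacement.

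## 7 Conclusion

The largest certification exponent of a log is the information that the reward carries about the logged actions. Once a second certified replacement is allowed, this number takes the place of coverage in bounding the cost of reaching any better policy.

The results are theoretical, and the constants are not optimized. Theorems 4.1 and 5.1 match on every instance, while Theorems 6.3 and 6.4 match in the worst case. We do not determine the exact instance-wise constant for $k\ge2$. Soundness refers to the expected value of each deployed policy, and the intermediate policies do run the uncertified target in some episodes.

## Appendix A. Overview of the appendix

Appendix B proves Lemma 6.1, Appendix C proves Theorem 6.3 and Appendix D proves Theorem 6.4. All other results are proved in the main text.

## Appendix B. Proof of Lemma 6.1 (stepping stone)

**Proof overview.** Step 1 bounds the weights. Step 2 compares the score with a Hellinger distance. Step 3 compares that distance with $I$, by a truncation argument in the style of Wong and Shen (1995).

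**Step 1: bounded weights.** We claim that $W^{\nu^\perp}(h)\le2/(1+W^\nu(h))$ at every node. Equality holds at the root, and neither side changes at environment nodes. At an action node, Jensen's inequality bounds the normalizing constant:

$$Z(h)=\sum_a\frac{\mu(a\mid h)}{1+W^\nu(ha)}\ge\frac1{1+W^\nu(h)}.$$

By induction,

$$W^{\nu^\perp}(ha)=\frac{W^{\nu^\perp}(h)}{Z(h)\,(1+W^\nu(ha))}\le\frac2{1+W^\nu(ha)}.$$

It follows that $0\le U^r\le2$ and

$$\frac{2Y_c}{1+Y_c}\le\tilde Y_c\le2.\tag{5}$$

The fair wealth $1+\frac12(U^0-U^1)$ is nonnegative, so $\sigma_c$ is a policy. Finally,

$$\mathbb E_e\tilde Y_c=2-\mathbb E_eU^0+\mathbb E_e[(U^0-U^1)R]=1+2\Delta_e(\sigma_c).$$

This proves (i).

**Step 2: the score dominates a Hellinger distance.** Write $Y=Y^\circ$ and $\mathsf H^2=\mathbb E_{q^\circ}(\sqrt Y-1)^2$. By (3), (5) and $\mathbb E_{q^\circ}Y=1$,

$$s(c^\circ)\ge1-\mathbb E_{q^\circ}\sqrt{Y(1+Y)/2}=\tfrac12\,\mathbb E_{q^\circ}\bigl(\sqrt Y-\sqrt{(1+Y)/2}\bigr)^2.$$

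For $y\ge0$,

$$\bigl|\sqrt y-\sqrt{(1+y)/2}\bigr|=\frac{|\sqrt y-1|\,(\sqrt y+1)}{2\bigl(\sqrt y+\sqrt{(1+y)/2}\bigr)}\ge\frac{|\sqrt y-1|}4.$$

Hence $s(c^\circ)\ge\mathsf H^2/32$.

**Step 3: from Hellinger distance to information.** Let $\phi(y)=y\log y-y+1$, so that $I=\mathbb E_{q^\circ}\phi(Y)$. We use the standard inequality

$$\phi(y)\le(2+\log^+y)(\sqrt y-1)^2.$$

For $0<y\le1$, put $z=y^{-1/2}\ge1$. The inequality reads $z^2-4z+3+2\log z\ge0$. The left side vanishes at $1$ and has derivative $2(z-1)^2/z\ge0$. The case $y=0$ follows by continuity.

For $y\ge1$, put $z=\sqrt y$. The inequality reads $3z^2-4z+1-2(2z-1)\log z\ge0$. The left side and its derivative vanish at $1$, and its second derivative is $6-4/z-2/z^2\ge0$.

Now take $M=16/I^2$. For $y>M$ we have $\phi(y)\le y^{3/2}\le y^2/\sqrt M$. By (1) and (3), $\mathbb E_{q^\circ}Y^2=\mathbb E_PY\le2$. Therefore

$$I\le(2+\log M)\,\mathsf H^2+\frac2{\sqrt M}=2\log(4e/I)\,\mathsf H^2+\frac I2.$$

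Thus $s(c^\circ)\ge I/(128\log(4e/I))$. Since $I\le\log2$, we have $\log(4e/I)\le8\log(1/I)$. This proves (ii). ∎

## Appendix C. Proof of Theorem 6.3 (staged certification)

**Proof overview.** We define three events, each of which fails with probability at most $\delta/4$ in any environment. On their intersection every replacement is an improvement. We then count episodes.

**Step 1: the schedule.** The radii $\rho_i$ decrease from $\rho_0=4^{k-1}>1$ to $\rho_{k-1}=\gamma$. The weights $\epsilon_i$ increase and are at most $1/32$, and $\alpha_{k-1}<1/4$. Each $\nu_i$ is therefore a policy, with $W^{\nu_i}\ge\frac12+\epsilon_iW^\pi$. Direct substitution gives

$$\rho_{i-1}/\rho_i^2=4^{2-(k-i)}\gamma^{-\theta_k}.\tag{6}$$

**Step 2: the gain of the stepping stone.** Fix any environment $e$. By Lemma 6.1(i), the process $\exp(-2n\Delta_e(\sigma_c))\prod_{j\le n}\tilde Y_c(\tau_j)$ is a nonnegative supermartingale for each $c$. By Ville's inequality and a union bound, with probability at least $1-\delta/4$ all these processes stay below $e^\ell$. The selected pair then has $\Delta_e(\sigma_c)>\ell/(2N)$.

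By Hoeffding's inequality, $|\hat d-\Delta_e(\sigma_c)|<\gamma/4$ except with probability $\delta/4$. On these two events,

$$g<\Delta_e(\sigma)<3\gamma/4.\tag{7}$$

This is immediate when $\hat d\le\gamma/2$. Otherwise it follows from $|\Delta_e(\sigma)-\gamma/2|<\beta\gamma/4<\gamma/4$.

**Step 3: estimating the target.** Condition on the data before stage $i$, and let $\xi=(W^\pi-1)(R-\frac12)/W^{\nu_i}$. Under $P_e^{\nu_i}$ its mean is $\Delta_e(\pi)$. By Step 1, $|\xi|\le1/(2\epsilon_i)$. Its absolute mean is $\frac12\mathbb E_e|W^\pi-1|\le1$, so its variance is at most $1/(2\epsilon_i)$. For $0<t\le1$, Bernstein's inequality gives

$$\Pr\bigl(|\hat\Delta_i-\Delta_e(\pi)|\ge t\bigr)\le2\exp(-n_i\epsilon_it^2/2).$$

At $t=\rho_i/4$ this is at most $\omega_i\delta$. Except with probability $\delta/4$, every estimate that is computed therefore has error below $\rho_i/4$.

**Step 4: soundness.** Work on the three events above. Whenever the algorithm proceeds past a stage $i$ with $\rho_i\le1$, we have $\Delta_e(\pi)>\gamma-\rho_i/2$. Since always $\Delta_e(\pi)\ge-1$, it follows that $\Delta_e(\pi)\ge-\rho_{i-1}$ whenever $\nu_i$ is deployed. With $\nu_0=\mu$ and $\epsilon_0=0$, (7) gives

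$$V_e(\nu_i)-V_e(\nu_{i-1})=\omega_i\Delta_e(\sigma)+(\epsilon_i-\epsilon_{i-1})\Delta_e(\pi)>\omega_ig-\epsilon_i\rho_{i-1}=0.$$

If $\pi$ is deployed, the test at stage $k-1$ was passed, so $\Delta_e(\pi)>\gamma/2$. Then

$$V_e(\pi)-V_e(\nu_{k-1})=(1-\epsilon_{k-1})\Delta_e(\pi)-\alpha_{k-1}\Delta_e(\sigma)>\tfrac38\gamma-\tfrac3{16}\gamma>0.$$

This proves (i).

**Step 5: the number of episodes.** Let $e=e_0$, and let $c^*\in\mathcal C$ have score $s$. Markov's inequality applied to $\prod_{j\le n}\tilde Y_{c^*}(\tau_j)^{-1/2}$ gives $P(N>n)\le e^\ell(1-s)^n$. Except with probability $e^{-\ell}\le\delta/4$, we therefore have

$$N\le\lceil2\ell/s\rceil\le3\ell/s,\qquad g\ge\min(s/6,\gamma/4).$$

Since $\Delta(\pi)\ge\gamma$, every test is passed on the event of Step 3, and $\pi$ is deployed.

Rounding at most doubles each $n_i$. With $j=k-i$, (6) gives

$$n_i\le\frac{64\,\rho_{i-1}}{\omega_i\,g\,\rho_i^2}\log\frac2{\omega_i\delta}=2^{12-j}\,\frac{\gamma^{-\theta_k}}g\,\log\frac{2^{j+3}}\delta.$$

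The sum over $j\ge1$ is at most a universal constant times $\gamma^{-\theta_k}L/g$. So is $n_0$, because $\gamma^{-2}\le\gamma^{-\theta_k}/g$. Adding $N\le3\log|\mathcal C|/s+3\log(4/\delta)/s$ proves (ii).

**Step 6: the choice of $\mathcal C$.** The first claim of (iii) follows from Lemma 6.1(ii). For the second, put $s_0=2^{-11}\iota/\log(1/\iota)$. The logged laws with $I(P)\ge\iota$ form a compact set, and each has $s(c^\circ)\ge2s_0$.

Fix one such law and mix both policies of $c^\circ$ slightly with $\mu$. By (5), the resulting pair $c$ has $\tilde Y_c>0$ on every leaf. Its score still exceeds $s_0$, because $\tilde Y_c$ is continuous in $c$ and $\tilde Y_{c^\circ}>0$ on the support of $P$. The score of this fixed pair is continuous in the law, so it exceeds $s_0$ on a neighbourhood of $P$. A finite subcover gives $\mathcal C$. ∎

## Appendix D. Proof of Theorem 6.4 (lower bound)

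**Proof overview.** We construct environments that differ only in the reward of one rarely logged action. A change of measure shows that a policy which is unsafe in a nearby environment cannot be deployed until that action has been run often enough. We apply this once per replacement.

**Step 1: the instance.** Let $u=4\gamma\le1/4$. Let $f\le1/2$ have binary entropy $2\iota$, put $g=\min(f,u)$, and take any $p\in(0,gu^2]$. There is one action per episode, and the first outcome is one of two equally likely contexts.

* In context 1, one action always pays $1$ and the other always pays $0$. The logger takes the failing action with probability $f$.
* In context 2, a common action pays Bernoulli$(1/2)$ and a rare action pays Bernoulli$(1/2+v)$. The logger takes the rare action with probability $p$.

Call this environment $e(v)$, and let $e(u)$ be the true one. The target $\pi$ follows $\mu$ in context 1 and takes the rare action in context 2.

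For a policy $\nu$, let $x(\nu)$ be its probability of the rare action in context 2. Let $b(\nu)\le f/2$ be the contribution of context 1 to its advantage. Its advantage in $e(v)$ is

$$\Delta_v(\nu)=b(\nu)+\tfrac v2\,(x(\nu)-p).\tag{8}$$

Thus $\Delta_u(\pi)=u(1-p)/2\ge\gamma$. Context 1 alone contributes $\iota$ to $I(P)$. The environment $e(0)$ is null for $\pi$, so $K^\star(P;\pi)\le\frac p2\log2$, which tends to zero with $p$.

Concavity of the entropy gives $f\le\iota/\log2$, and hence $\log(1/f)\ge\frac12\log(1/\iota)$. Also $f\log(1/f)\le2\iota$. Therefore $1/f\ge\log(1/\iota)/(4\iota)$, and

$$\frac1g\ge\frac18\Bigl(\frac{\log(1/\iota)}\iota+\frac1\gamma\Bigr).$$

Write $\theta=\theta_k\in[1,2]$. Since $(4u)^\theta\le256\gamma^\theta$, it suffices to prove both parts for a budget of $n$ episodes with

$$11\,n\,g\,(4u)^\theta\le L.\tag{9}$$

**Step 2: change of measure.** For $\rho\in[u,1/4]$ and $\bar x>0$, let $F(\rho,\bar x)$ be the following event: within $n$ episodes, a replacement deploys a policy with $\Delta_{-\rho}\le0$, and all earlier incumbents had $x\le\bar x$. In $e(-\rho)$ this event implies that some replacement was an error, so it has probability at most $\delta$ there.

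Under an incumbent with $x\le\bar x$, the $\chi^2$ divergence of the episode law in $e(u)$ from that in $e(-\rho)$ is

$$\frac x2\cdot\frac{(u+\rho)^2}{1/4-\rho^2}\le11\,\bar x\rho^2.$$

Let $\Lambda$ be the likelihood ratio of $e(u)$ to $e(-\rho)$. Stop it after $n$ episodes, or before the first episode whose incumbent has $x>\bar x$ if that comes sooner. The event $F(\rho,\bar x)$ is determined by that time, and $\mathbb E_{-\rho}\Lambda^2\le\exp(11n\bar x\rho^2)$. By the Cauchy–Schwarz inequality,

$$11\,n\,\bar x\rho^2\le L/2\quad\Longrightarrow\quad{\Pr}_u\bigl(F(\rho,\bar x)\bigr)\le\delta^{1/4}.\tag{10}$$

**Step 3: safe incumbents explore little.** Let $S$ be the event that $\pi$ is deployed within $n$ episodes and that all replacements up to then increase the true value. By soundness, the probability we must bound is at most $\Pr_u(S)+\delta$.

On $S$, every incumbent $\nu$ before $\pi$ has $\Delta_u(\nu)<\Delta_u(\pi)$. By (8) this gives $b(\nu)<u/2$, and hence $b(\nu)\le g/2$. Using (8) again, for every $\rho>0$,

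$$\Delta_{-\rho}(\nu)>0\quad\Longrightarrow\quad x(\nu)<p+g/\rho.\tag{11}$$

**Step 4: at most $k$ replacements.** For $j=0,\dots,k$, let

$$\rho_j=\tfrac14(4u)^{\theta(1-2^{1-j})},\qquad\bar x_j=2g/\rho_j.$$

The $\rho_j$ are nonincreasing, with $\rho_1=1/4$ and $\rho_k=u$. They satisfy $\rho_j^2/\rho_{j-1}=(4u)^\theta/4$. Also $p\le gu^2\le g/\rho_0$.

On $S$, let $\nu_1,\nu_2,\dots$ be the deployed policies, and let $j\ge1$ be the first index with $\Delta_{-\rho_j}(\nu_j)\le0$. Such an index occurs no later than the deployment of $\pi$, because $\Delta_{-\rho}(\pi)\le0$ for all $\rho\ge0$. In particular $j\le k$. By (11), the policies $\mu,\nu_1,\dots,\nu_{j-1}$ all have $x\le\bar x_{j-1}$. Hence

$$S\subseteq\bigcup_{j=1}^kF(\rho_j,\bar x_{j-1}).$$

By (9), $11n\bar x_{j-1}\rho_j^2=\frac{11}2ng(4u)^\theta\le L/2$. So (10) gives $\Pr_u(S)\le k\delta^{1/4}$, which proves (i).

**Step 5: any number of replacements.** Now $\theta=1$. On $S$, consider the first replacement that deploys a policy with $\Delta_{-u}\le0$. By (11) and $p\le g/u$, all earlier incumbents have $x\le2g/u$. Hence $S\subseteq F(u,2g/u)$. By (9), $11n(2g/u)u^2\le L/2$, so $\Pr_u(S)\le\delta^{1/4}$. This proves (ii). ∎
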